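# The rank defect of flipped multilevel Toeplitz matrices on non-symmetric domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchange matrix symmetrizes every multilevel Toeplitz matrix because a box has a centre of symmetry. We ask what can replace it when the indices run over the lattice points of $nK$, where $K\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz domain. We measure a unitary matrix $Q$ by the largest rank of $QT-T^TQ$ as $T$ runs over the $d$ coordinate shifts. If the surface area measure of $K$ is not even, as for every convex body without a centre of symmetry, then the least possible rank has exact order $n^{d-1}\log n$. For these domains, rank $O(n^{d-1})$ cannot be reached even after discarding a term of vanishing norm. For all other polyhedral domains without a centre, the exact order is $n^{d-1}$. Symmetric permutations attain both orders. For convex $K$ we also give a sufficient condition under which a single banded matrix already requires rank of order $n^{d-1}\log n$.

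## 1. Introduction

Mazza and Pestana [12] and Ferrari, Furci and Serra-Capizzano [4] proved that if $T$ is a real multilevel Toeplitz matrix generated by $f\in L^1([-\pi,\pi]^d)$, and $Y$ is the exchange matrix, then the eigenvalues of $YT$ are asymptotically distributed as $\pm|f|$. Their work, and the use of MINRES that motivates it [14, 15], rests on the identity $YT=T^TY$. This identity holds because the indices fill a box and $Y$ is the reflection in its centre.

With one level, an interval is the only natural index set. With several levels there are many. A constant-coefficient difference scheme on a domain $K\subset\mathbb R^d$, with zero exterior values, gives
$$T_{\Omega_n}(f)=[t_{x-y}]_{x,y\in\Omega_n},\qquad \Omega_n=nK\cap\mathbb Z^d,$$
where the $t_x$ are the Fourier coefficients of $f$. Here we ask whether such matrices, on a triangle for instance, have a flip. We admit every unitary matrix $Q$ as a candidate and accept an error of low rank. With $z_k=e^{\mathrm i\theta_k}$, put
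$$\rho(Q,f)=\operatorname{rank}\big(QT_{\Omega_n}(f)-T_{\Omega_n}(f)^TQ\big),\qquad 
\delta_n(K)=\min_{Q\text{ unitary}}\ \max_{1\le k\le d}\rho(Q,z_k).$$
For symmetric $Q$, the number $\rho(Q,f)$ is the rank of the skew-symmetric part of the flipped matrix. A minimizer serves all banded matrices at once, since it has $\rho(Q,f)=O(\delta_n(K)+n^{d-1})$ for every trigonometric polynomial $f$.

Boundary effects in banded multilevel matrices usually have rank $O(n^{d-1})$, so one might expect the same of $\delta_n(K)$. This turns out to depend on whether $K$ is *balanced*, meaning that opposite outer normals carry equal amounts of boundary. For bounded connected Lipschitz domains with $d\ge2$ we prove the following.

| Domain $K$ | $\delta_n(K)$ |
|---|---|
| centrally symmetric | $O(n^{d-1})$, and $0$ if $\Omega_n$ is centrally symmetric |
| polyhedral and balanced, not centrally symmetric | $\asymp n^{d-1}$ |
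| not balanced | $\asymp n^{d-1}\log n$ |

These cases cover all convex and all polyhedral domains. The main point is the lower bound in the last row, where $Q$ may be dense and complex.

On boxes, multilevel Toeplitz matrices are made symmetric by one unitary similarity [2], and the obstruction to circulant-like preconditioning found in [17] has order $n^{d-1}$. Matrices exactly unitarily equivalent to their transposes are described in [5]. The balance condition goes back to the dissection invariants of Hadwiger and Glur [6]. For convex bodies and polytopes it is necessary for the existence of an orthogonal basis of exponentials [8, 9, 10], and triangles were recently shown to have no Riesz basis of exponentials either [13, 18]. Those results exclude exact dissections or bases. We know of no earlier estimate for the rank defect of a flip.

Section 2 collects the geometric and algebraic tools. Section 3 proves the bounds in the table and two refinements of the last row. Section 4 gives examples, and Section 5 lists what remains open.

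## 2. Preliminaries

After fixing notation, we show that three translates of a domain detect any lack of balance. We then encode a flip by an almost invariant subspace, and prove an inequality that lets us add contributions from different scales.

### 2.1. Notation

Throughout, $d\ge2$, the vectors $e_k$ form the standard basis, and $z^x=e^{\mathrm i\langle x,\theta\rangle}$. Trigonometric polynomials are identified with Laurent polynomials in $z$. We write $\operatorname{supp}f=\{x:t_x\neq0\}$. The conjugate of $f$ on the torus is $\bar f$, so that $\operatorname{supp}\bar f=-\operatorname{supp}f$.

For finite $\Omega\subset\mathbb Z^d$, let $\mathcal L(\Omega)=\operatorname{span}\{z^x:x\in\Omega\}\subset L^2$. Then $T_\Omega(f)$ is the compression to $\mathcal L(\Omega)$ of multiplication by $f$. We abbreviate
$$\mathcal L=\mathcal L(\Omega_n),\qquad T(f)=T_{\Omega_n}(f),\qquad N=|\Omega_n|.$$
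Implied constants never depend on $n$, on $Q$, or on the scale $\ell$ introduced below. The relation $\asymp$ means that the ratio of the two sides lies between positive constants for all large $n$. The median of three real numbers is denoted by $\operatorname{med}$.

### 2.2. Domains and their surface area measures

**Definition 2.1.** A *domain* $K$ is the closure of a bounded connected open set that, near each boundary point and in suitable orthonormal coordinates, is the region below a Lipschitz graph. It is *polyhedral* if it is also a finite union of simplices. Its *surface area measure* $S_K$ is the image of surface measure on $\partial K$ under the outer unit normal. We call $K$ *balanced* if $S_K$ is invariant under $\nu\mapsto-\nu$.

A convex body is determined up to translation by its surface area measure [16, Theorem 8.1.1]. It is therefore balanced exactly when it is centrally symmetric. We will often use that the $t$-neighbourhood of $\partial K$ has volume $O(t)$ for bounded $t$.

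For a finite nonempty set $P\subset\mathbb Z^d$, define
$$h_P(\nu)=\max_{p\in P}\langle p,\nu\rangle,\qquad V(P)=\int h_P\,dS_K,\qquad N(P)=\#\{x\in\mathbb Z^d:x+P\subset\Omega_n\}.$$
The next lemma is the lattice form of a known formula for volumes of erosions (see [7]).

**Lemma 2.2.** *For integers $\ell\ge1$,*
$$N(\ell P)=N-\ell n^{d-1}\big(V(P)+\eta\big)+O(n^{d-1}),\qquad\text{where }\eta\to0\text{ as }\ell/n\to0 .$$

*Proof.* The set $K_t=\{x:x+tP\subset K\}$ has its boundary in $|P|$ translates of $\partial K$. Hence $N(\ell P)=n^d\operatorname{vol}K_{\ell/n}+O(n^{d-1})$, and likewise $N=n^d\operatorname{vol}K+O(n^{d-1})$.

Where $K$ is given by $x_d\le\psi(x')$, the set $K_t$ is given by $x_d\le\min_{p\in P}(\psi(x'+tp')-tp_d)$. For almost every $x'$, this minimum has right derivative $-h_P(-\nabla\psi(x'),1)$ at $t=0$, and its difference quotients are bounded. A partition of unity and dominated convergence give $\operatorname{vol}K_t=\operatorname{vol}K-tV(P)+o(t)$. ∎

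For $a,b\in\mathbb Z^d$ put
$$
\begin{aligned}
H(a,b)&=V(\{0,a\})+V(\{0,b\})+V(\{a,b\})-2V(\{0,a,b\})\\
&=\int\operatorname{med}\big(0,\langle a,\nu\rangle,\langle b,\nu\rangle\big)\,dS_K(\nu).
\end{aligned}\tag{2.1}
$$
Note that $H(-a,-b)=-H(a,b)$.

**Lemma 2.3.** *If $K$ is not balanced, then $H(a,b)\ne0$ for some $a,b\in\mathbb Z^d$.*

*Proof.* Suppose not. By homogeneity and continuity, the integral in (2.1) vanishes for all $a,b\in\mathbb R^d$. Its integrand is odd, so we may replace $S_K$ by the odd measure $\mu=S_K-S_{-K}$. Take $a=e_k$, replace $b$ by $sb$, and let $s\to\infty$. Dominated convergence and oddness give
$$\int_{\{\nu_k>0,\ \langle b,\nu\rangle>0\}}\nu_k\,d\mu=0\qquad\text{for all }b .$$
Carry the measure $\nu_k\,d\mu$ from the hemisphere $\nu_k>0$ to the hyperplane $x_k=1$ by $\nu\mapsto\nu/\nu_k$. The result is a finite signed measure that vanishes on every open half-space, so it is zero by the Cramér–Wold theorem. Thus $\mu$ vanishes on $\{\nu_k\ne0\}$ for each $k$, and $K$ is balanced. ∎

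### 2.3. The graph of a flip

Let $J:\mathcal L\to\mathcal L(-\Omega_n)$ be the unitary map $z^x\mapsto z^{-x}$. It satisfies $JT(f)^T=T_{-\Omega_n}(f)J$. Given a unitary $Q$, set $U=JQ$ and $B(f)=QT(f)-T(f)^TQ$. Then
$$UT(f)-T_{-\Omega_n}(f)U=JB(f).\tag{2.2}$$
We work with the $N$-dimensional space
$$\Gamma=\{(\xi,U\xi):\xi\in\mathcal L\}\subset L^2\oplus L^2 .$$
Bounded functions act on $L^2\oplus L^2$ by multiplying both components.

**Lemma 2.4.** *Let $g$ be a polynomial in the trigonometric polynomials $f_1,\dots,f_r$ and their conjugates. Then*
$$\rho(Q,g)\le C\big(\max_j\rho(Q,f_j)+n^{d-1}\big),$$
*and $\{\gamma\in\Gamma:g\gamma\in\Gamma\}$ has codimension at most $\rho(Q,g)+Cn^{d-1}$ in $\Gamma$. The constant depends only on $K$, the supports of the $f_j$, and the degree of the polynomial.*

*Proof.* The map $B$ is linear, $B(1)=0$, and $B(\bar f)=QB(f)^*Q$. For trigonometric polynomials $f,h$, both $T(f)T(h)$ and $T(h)T(f)$ differ from $T(fh)$ in $O(n^{d-1})$ columns. Hence
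$$B(fh)=B(f)T(h)+T(f)^TB(h)+R,\qquad\operatorname{rank}R=O(n^{d-1}).$$
These identities give the first claim.

By (2.2), the vector $g\cdot(\xi,U\xi)$ lies in $\Gamma$ whenever $g\xi\in\mathcal L$, $gU\xi\in\mathcal L(-\Omega_n)$ and $B(g)\xi=0$. The first two conditions have codimension $O(n^{d-1})$, and the third has codimension $\rho(Q,g)$. ∎

### 2.4. A telescoping inequality

Let $\Delta=\{(0,0),(1,0),(0,1)\}$. Consider a nonnegative, increasing, translation-invariant function $\omega$ on the finite nonempty subsets of $\mathbb Z^2$ such that
$$\omega(F\cup G)\le\omega(F)+\omega(G)-\omega(F\cap G)\qquad\text{whenever }F\cap G\ne\emptyset.\tag{2.3}$$
Let $\alpha_\ell$ be the sum of $\omega$ over the three two-point subsets of $\ell\Delta$. By translation invariance, $-\ell\Delta$ gives the same sum. Let $\beta_\ell=\omega(\ell\Delta)+\omega(-\ell\Delta)$.

Summing the slack in an inequality over dyadic scales is the method of coarse differentiation (see, for example, [3]). We apply it to a configuration of six points.

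**Lemma 2.5.** *For every $r\ge0$,* $\ \sum_{j=0}^r2^{-j}(\alpha_{2^j}-\beta_{2^j})\le\beta_1$.

*Proof.* Start with $(\ell,\ell)-\ell\Delta$, the set of midpoints of the sides of $2\ell\Delta$. Adjoin in turn $\ell\Delta$, $(\ell,0)+\ell\Delta$ and $(0,\ell)+\ell\Delta$. Each meets the preceding union in two points, and the three intersections are translates of the three two-point subsets of $\ell\Delta$. The final union contains $2\ell\Delta$, so (2.3) gives
$$\omega(2\ell\Delta)\le\omega(-\ell\Delta)+3\omega(\ell\Delta)-\alpha_\ell .$$
Adding the reflected inequality yields $\beta_{2\ell}\le4\beta_\ell-2\alpha_\ell$, that is,
$$\frac{\alpha_\ell-\beta_\ell}{\ell}\le\frac{\beta_\ell}{\ell}-\frac{\beta_{2\ell}}{2\ell}.$$
Now sum over $\ell=1,2,4,\dots,2^r$. ∎

## 3. Main result

We first prove two lower bounds, and then construct flips that match them.

Fix functions $u,w$ on the torus with $|u|=|w|=1$ almost everywhere. For a finite-dimensional subspace $X$ of $L^2$ or $L^2\oplus L^2$, and an integer $\ell\neq0$, define
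$$M_\ell(X)=(X\cap u^\ell X)+(X\cap w^\ell X)+(u^\ell X\cap w^\ell X),\qquad m_\ell(X)=\dim M_\ell(X).$$
If vectors from the three summands add up to an element of the triple intersection, then each of them lies in the triple intersection. The sum is thus direct modulo that intersection, and
$$
\begin{aligned}
m_\ell(X)={}&\dim(X\cap u^\ell X)+\dim(X\cap w^\ell X)+\dim(u^\ell X\cap w^\ell X)\\
&-2\dim(X\cap u^\ell X\cap w^\ell X).
\end{aligned}\tag{3.1}
$$
For unimodular $g$, put $D(g)=N-\dim(\Gamma\cap g\Gamma)$.

The following proposition is the source of the logarithm. Its first step is an observation on triples of isotropic subspaces that is familiar from the theory of the Maslov index [11].

**Proposition 3.1.** *Suppose that, for some real $H$ and all integers $\ell\ne0$,*
$$m_\ell(\mathcal L)=N-\ell n^{d-1}(H+\eta)+O(n^{d-1}),\qquad\text{where }\eta\to0\text{ as }|\ell|/n\to0.\tag{3.2}$$
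*Then, uniformly over unitary $Q$,*
$$D(u)+D(w)+D(u\bar w)\ge(|H|-o(1))\,n^{d-1}\log_2n .$$

*Proof.* Since $U$ is unitary, the form
$$[(\xi,\zeta),(\xi',\zeta')]=\langle\xi,\xi'\rangle-\langle\zeta,\zeta'\rangle$$
vanishes identically on each of $\Gamma$, $u^\ell\Gamma$ and $w^\ell\Gamma$. Any two summands of $M_\ell(\Gamma)$ lie together in one of these three spaces, so the form vanishes on $M_\ell(\Gamma)$ too. Every $(\xi,\zeta)\in M_\ell(\Gamma)$ therefore has $\|\xi\|=\|\zeta\|$.

It follows that the two coordinate projections embed $M_\ell(\Gamma)$ in $M_\ell(\mathcal L)$ and in $M_\ell(\mathcal L(-\Omega_n))$. Complex conjugation maps the latter space onto $M_{-\ell}(\mathcal L)$. Hence
$$m_{\pm\ell}(\Gamma)\le\min\{m_\ell(\mathcal L),m_{-\ell}(\mathcal L)\}.\tag{3.3}$$

For $v\in\mathbb Z^2$ and finite nonempty $F\subset\mathbb Z^2$, put
$$\Gamma_v=u^{v_1}w^{v_2}\Gamma,\qquad \Gamma_F=\bigcap_{v\in F}\Gamma_v,\qquad\omega(F)=N-\dim\Gamma_F .$$
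This $\omega$ is nonnegative, increasing and translation invariant. It satisfies (2.3) because $\Gamma_F+\Gamma_G\subset\Gamma_{F\cap G}$. By (3.1),
$$\alpha_\ell-2\omega(\pm\ell\Delta)=N-m_{\pm\ell}(\Gamma)\qquad(\ell\ge1).$$
Averaging over the two signs and using (3.3) and (3.2), we obtain
$$\alpha_\ell-\beta_\ell\ge\ell n^{d-1}(|H|-o(1))-Cn^{d-1},\tag{3.4}$$
uniformly for $1\le\ell\le n/\log n$.

Lemma 2.5, applied to the powers of two in this range, gives $\beta_1\ge(|H|-o(1))n^{d-1}\log_2n$. By (3.4) with $\ell=1$, the same bound holds for $\alpha_1=D(u)+D(w)+D(u\bar w)$. ∎

**Proposition 3.2.** *If $K$ is not centrally symmetric, then $\delta_n(K)\ge cn^{d-1}$ for some $c>0$ and all large $n$.*

*Proof.* No translate of $K$ lies in $-K$, since it would have the same volume and so equal $-K$. The compact sets $-K-p$, $p\in\operatorname{int}K$, therefore have empty intersection. By compactness, there are a finite set $P\subset\operatorname{int}K$ and $\varepsilon>0$ such that no translate of $P$ lies in the $\varepsilon$-neighbourhood of $-K$.

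Join the points of $P$ by a polygonal path in $\operatorname{int}K$. Follow its dilate by $n$, within bounded distance, by a nearest-neighbour lattice path $x_0,\dots,x_s$ with $s=O(n)$. For large $n$, at least $c'n^d$ lattice translates of this path lie in $\Omega_n$, and none lies in $-\Omega_n$. Thus
$$W=T(z^{x_s-x_{s-1}})\cdots T(z^{x_1-x_0})$$
has rank at least $c'n^d$, while the same product $W'$ formed on $-\Omega_n$ is zero. Moving $U$ through the factors by (2.2), and using $\rho(Q,\bar z_k)=\rho(Q,z_k)$, gives
$$c'n^d\le\operatorname{rank}(UW-W'U)\le s\max_k\rho(Q,z_k).\qquad∎$$

Our upper bounds come from piecewise reflections. Let $\mathcal A$ be a family of disjoint subsets of $\Omega_n$, arranged in pairs $A$ and $c_A-A$ with $c_A\in\mathbb Z^d$. The two members of a pair may coincide. Let $Z$ be the set of uncovered points.

Let $Q$ be the symmetric permutation matrix that acts as $x\mapsto c_A-x$ on each pair and fixes $Z$. Column $x$ of $B(z^v)$ vanishes if $x$ and $x+v$ lie in the same member of $\mathcal A$. Hence
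$$\rho(Q,z^v)\le|Z|+\sum_{A\in\mathcal A}|A\setminus(A-v)|.\tag{3.5}$$

**Proposition 3.3.** *There are symmetric permutation matrices $Q$ for which $\max_k\rho(Q,z_k)$ is*

1. *$O(n^{d-1}\log n)$ for every domain $K$;*
2. *$O(n^{d-1})$ if $K$ is centrally symmetric;*
3. *$O(n^{d-1})$ if $K$ is polyhedral and balanced.*

*Proof.* (1) Partition $\Omega_n$ into maximal dyadic lattice cubes and reflect each in its centre. A maximal cube of side $2^j$ lies within $O(2^j)$ of $\partial(nK)$, so there are $O((n/2^j)^{d-1})$ of them. Each contributes $2^{j(d-1)}$ to (3.5), and $j$ takes $O(\log n)$ values.

(2) If $K=c-K$, let $c_n$ be a lattice point nearest to $nc$. Apply (3.5) to the single set $\Omega_n\cap(c_n-\Omega_n)$.

(3) It suffices to cut $K$, up to a null set, into countably many convex polytopes $X$, arranged in pairs $X$ and $X'=c-X$ (possibly equal), such that
$$\sum_X(\operatorname{diam}X)^{d-1}<\infty.\tag{3.6}$$
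Indeed, the pieces of diameter less than $1/n$ then have total volume $O(1/n)$, and we discard them. For each remaining pair, round $nc$ to a lattice point $c_n$ and take
$$A=\mathbb Z^d\cap n\operatorname{int}X\cap(c_n-n\operatorname{int}X')$$
together with $c_n-A$. By convexity, both $n^d\operatorname{vol}X-|A|$ and $|A\setminus(A-e_k)|$ are $O((n\operatorname{diam}X)^{d-1})$. The right side of (3.5) is then $O(n^{d-1})$. We construct the pieces in three steps.

*Caps.* Triangulate $\partial K$, call the $(d-1)$-simplices faces, and let $\Sigma$ be the $(d-2)$-skeleton. Choose orthonormal coordinates $(y,\tau)\in\mathbb R^{d-1}\times\mathbb R$ in which no face is vertical. Each face is the graph of an affine function $\psi$ over a simplex $G$. We call it upper or lower according as $K$ lies locally below or above it. Let $\Lambda\ge1$ bound the Lipschitz constants of all the $\psi$ in the maximum norm.

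Tile the interior of each $G$ by the maximal dyadic cubes $q\subset G$ whose side $s$ satisfies $\operatorname{dist}(q,\partial G)\ge Ms$. By maximality this distance is $O(s)$, so there are $O(s^{2-d})$ cubes of side $s$.

The distance from a point of a face to any other face is at least a constant times its distance to the relative boundary of its own face. We can thus fix $M$ so large that, within distance $10d\Lambda s$ of the graph of $\psi|_q$, there is no other face and $K$ coincides with a half-space.

For an upper face, the *cap* over a cube $q$ with centre $y_q$ is
$$\{(y,\tau):y\in q,\ \psi(y_q)-\Lambda s\le\tau\le\psi(y)\}.$$
The *extended cap* is obtained by attaching a box that lowers the base to the next multiple of $s$. Lower faces are treated symmetrically. By the choice of $M$, the extended caps lie in $K$ and have disjoint interiors. They cover $\partial K\setminus\Sigma$. The attached boxes are centrally symmetric and contribute a finite amount to (3.6).

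*The rest of $K$.* Tile $\mathbb R^d\setminus\Sigma$ by the maximal dyadic cubes $R$ with $\operatorname{dist}(R,\Sigma)\ge M'\operatorname{side}(R)$. Suppose that the interior of $R$ meets the extended cap over $q$. That cap lies within $O(s)$ of $\Sigma$, so $\operatorname{side}(R)\le s$ if $M'$ is large enough. Then $R$ projects into $q$ and does not cross the base, so $R\cap K$ is contained in the extended cap.

Every other $R$ has interior disjoint from $\partial K$. The part of $K$ outside the extended caps is therefore tiled by cubes $R$. There are $O(s^{2-d})$ of them with side $s$, so they also contribute a finite amount to (3.6).

*Pairing the caps.* Fix a gradient $\nabla\psi$. An upper and a lower cap with this gradient and equal sides are exchanged by a point reflection. Since $K$ is balanced, the upper and the lower caps have the same total base area.

Go through the sides $s$ in decreasing order and pair as many caps of side $s$ as possible. Cut each unpaired cap into the caps over the $2^{d-1}$ children of its cube and $2^{d-1}$ boxes. Pass these smaller caps to the next stage.

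The unpaired caps at stage $s$ are all of one kind. Their total base area is thus at most that of the original caps of the other kind with side less than $s$, which is $O(s)$. Hence the boxes created at this stage contribute $O(s)$ to (3.6), and the unpaired volume tends to zero. The paired caps contribute at most a constant times the area of $\partial K$. This proves (3.6). ∎

We now combine these propositions.

**Theorem 3.4.** *Let $K\subset\mathbb R^d$, $d\ge2$, be a domain.*

1. *If $K$ is centrally symmetric, then $\delta_n(K)=O(n^{d-1})$. If $\Omega_n$ is centrally symmetric, then $\delta_n(K)=0$.*
2. *If $K$ is polyhedral and balanced but not centrally symmetric, then $\delta_n(K)\asymp n^{d-1}$.*
3. *If $K$ is not balanced, and in particular if it is convex and not centrally symmetric, then $\delta_n(K)\asymp n^{d-1}\log n$.*

*All the upper bounds are attained by symmetric permutation matrices.*

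*Proof.* If $\Omega_n=c-\Omega_n$, the reflection $Q$ gives the symmetric matrix $QT(f)=[t_{c-x-y}]$. In view of Propositions 3.2 and 3.3, only the lower bound in (3) remains.

Choose $a,b$ by Lemma 2.3, and let $u=z^{-a}$, $w=z^{-b}$. For $X=\mathcal L$ and $\ell\ge1$, the four dimensions in (3.1) are $N(\ell P)$ with $P=\{0,a\}$, $\{0,b\}$, $\{a,b\}$ and $\{0,a,b\}$. Changing the sign of $\ell$ changes the signs of $a$ and $b$. Lemma 2.2 and (2.1) thus give (3.2) with $H=H(a,b)\ne0$.

By Lemma 2.4, each of $D(u)$, $D(w)$ and $D(u\bar w)$ is at most $C(\max_k\rho(Q,z_k)+n^{d-1})$. Proposition 3.1 completes the proof. ∎

**Remark 1.** Unitarity cannot be weakened to invertibility. If $Q=[h_{x+y}]$ is a Hankel matrix and $f$ is a trigonometric polynomial, then $QT(f)$ differs from the symmetric matrix $[\sum_vt_vh_{x+y+v}]$ in $O(n^{d-1})$ columns. The moments $h_x=\int_{[1,2]^d}\xi^x\,d\xi$ give an invertible $Q$ on every domain.

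**Remark 2.** The eigenvalue distribution does not see the defect. Let $Q$ be the flip of Proposition 3.3(1), and let $f\in L^2$ have real Fourier coefficients. Then $QT(f)$ is a direct sum of flipped Toeplitz matrices on cubes, plus a matrix $E$. We have $\|E\|_F^2=o(N)$ by dominated convergence in the sum over Fourier coefficients.

Cubes of bounded side contain $o(N)$ points, so the direct sum is distributed as $\pm|f|$ by [4, 12]. A perturbation of Frobenius norm $o(\sqrt N)$ does not change the eigenvalue distribution of a Hermitian sequence [1]. Hence the eigenvalues of $QT(f)$ are distributed as $\pm|f|$ on every domain.

In the analysis of Toeplitz sequences one usually discards a term of small norm as well as one of low rank. This does not bring the rank down to the size of the boundary.

**Theorem 3.5.** *Let $K$ be a domain that is not balanced, and let $Q_n$ be unitary matrices with*
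$$Q_nT(z_k)-T(z_k)^TQ_n=R_{n,k}+E_{n,k},\qquad\|E_{n,k}\|\to0\quad(k=1,\dots,d)$$
*in the spectral norm. Then $n^{1-d}\max_k\operatorname{rank}R_{n,k}\to\infty$.*

*Proof.* Otherwise the ranks are $O(n^{d-1})$ along a subsequence, to which we restrict $n$. Take $u,w,H$ as in the last proof. Let $\Pi_v$ be the orthogonal projection onto $\Gamma_v$, and put $A_F=\sum_{v\in F}(I-\Pi_v)$. Call a sequence of subspaces *$F$-admissible* if the quadratic form of $A_F$ tends to zero uniformly on their unit spheres.

The identities in the proof of Lemma 2.4 show that, for each monomial $g$, the matrix $B(g)$ is a sum of a term of rank $O(n^{d-1})$ and a term of norm $o(1)$. The last step of that proof, applied to the low-rank term, then gives an $F$-admissible sequence of dimension $N-O(n^{d-1})$.

For $0<t<1$, let $Z(F,t)$ be the spectral subspace of $A_F$ for $[0,t]$. Its dimension is at most $N$, and is eventually at least that of any given $F$-admissible sequence. Along a further subsequence, the limits
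$$\omega_t(F)=\lim_n n^{1-d}\big(N-\dim Z(F,t)\big)$$
exist for all $F$ and all rational $t$. They increase to a finite limit $\omega(F)$ as $t\downarrow0$.

Every $F$-admissible sequence has dimension at most $N-(\omega(F)+o(1))n^{d-1}$, and we call it *optimal* if equality holds. The sequence $Z(F,t_n)$ is optimal whenever $t_n\to0$ slowly enough.

The function $\omega$ is nonnegative, increasing and translation invariant. To check (2.3), take optimal sequences for $F$ and $G$ and project them onto $Z(F\cap G,t_n)$. If $t_n\to0$ slowly enough, this moves their unit vectors by $o(1)$, so it preserves dimensions and admissibility. The intersection of the two images is $(F\cup G)$-admissible, and counting dimensions inside $Z(F\cap G,t_n)$ gives (2.3).

It remains to replace (3.3). Fix $\ell\ne0$ and a rational $t$, and write $F=\ell\Delta=\{v^1,v^2,v^3\}$. Let $X_0$ be optimal for $F$. For $i=1,2,3$, let $X_i$ be the intersection of $Z(F,t)^\perp$ with an optimal sequence for $F\setminus\{v^i\}$. If $x=x_0+\dots+x_3$ with $x_i\in X_i$, then
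$$\|(I-\Pi_{v^i})x\|\ge\sqrt t\,\|x_i\|-o(1)\sum_j\|x_j\|\qquad(i=1,2,3).$$
Hence $\sum_j\|x_j\|\le C_t\|x\|$ for large $n$, and the sum $X=X_0+\dots+X_3$ is direct.

Any two of the $x_j$ lie within $o(\|x\|)$ of a common $\Gamma_v$, so $[x,x]=o(\|x\|^2)$. The translates of $\mathcal L(\pm\Omega_n)$ are coordinate subspaces, so a vector close to two of them is close to their intersection. The two components of $x$ thus lie within $o(\|x\|)$ of $M_\ell(\mathcal L)$ and $M_\ell(\mathcal L(-\Omega_n))$, respectively. For large $n$, orthogonal projection therefore embeds $X$ in each of these spaces, and
$$\dim X\le\min\{m_\ell(\mathcal L),m_{-\ell}(\mathcal L)\}.$$

Counting dimensions and using (3.2), we get $\alpha_{|\ell|}+\omega(F)-3\omega_t(F)\ge|\ell H|-C$. Let $t\downarrow0$ and average over the sign of $\ell$. This gives $\alpha_\ell-\beta_\ell\ge\ell|H|-C$ for all $\ell\ge1$, which contradicts Lemma 2.5. ∎

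So far, one $Q$ has had to serve $d$ matrices. Our last theorem shows that the logarithm can persist when $Q$ is tailored to a single matrix. For this we take $u$ and $w$ to be rational functions.

**Theorem 3.6.** *Let $K$ be a convex domain and $f$ a trigonometric polynomial. Suppose that, for some polynomial $\varphi$ in $f$ and $\bar f$, the set $P=\operatorname{supp}\varphi\cup\{0\}$ satisfies $V(P)\ne V(-P)$. Then*
$$\min_{Q\text{ unitary}}\rho(Q,f)\asymp n^{d-1}\log n .$$
*The constants, and the threshold for $n$, depend only on $K$, $\operatorname{supp}f$, $P$ and the degree of the polynomial.*

*Proof.* The upper bound follows from Proposition 3.3 and Lemma 2.4.

For the lower bound, let $\mathbb F$ be the countable field generated by the coefficients of $\varphi$ and $\bar\varphi$. Choose $\lambda_1,\lambda_2\in\mathbb C$ so that $\lambda_1,\bar\lambda_1,\lambda_2,\bar\lambda_2$ are algebraically independent over $\mathbb F$. Then $p=\varphi-\lambda_1$ and $q=\varphi-\lambda_2$ both have support $P$.

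The Laurent polynomials $p,\bar p,q,\bar q$ are pairwise coprime. Indeed, an irreducible factor of $p$ can be defined over the algebraic closure $\mathbb F'$ of $\mathbb F(\lambda_1)$, and it has a zero with nonzero coordinates in $\mathbb F'$. At that point $\varphi$ and $\bar\varphi$ take values in $\mathbb F'$, so none of $\bar p,q,\bar q$ vanishes. The other pairs are treated in the same way.

Take $u=\bar p/p$ and $w=\bar q/q$. For $\ell\ge1$, unique factorization gives
$$\mathcal L\cap u^\ell\mathcal L=\{\bar p^{\,\ell}\zeta:\ p^\ell\zeta,\ \bar p^{\,\ell}\zeta\in\mathcal L\},$$
$$u^\ell\mathcal L\cap w^\ell\mathcal L=\{(\bar p\bar q)^\ell\zeta:\ (p\bar q)^\ell\zeta,\ (\bar pq)^\ell\zeta\in\mathcal L\},$$
where $\zeta$ runs over Laurent polynomials. The space $\mathcal L\cap w^\ell\mathcal L$ has the same form as the first. The triple intersection is obtained from the second by also requiring $(\bar p\bar q)^\ell\zeta\in\mathcal L$.

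The Newton polytope of a product is the Minkowski sum of the Newton polytopes of the factors. Since $K$ is convex, $g^\ell\zeta\in\mathcal L$ if and only if $\operatorname{supp}\zeta+\ell\operatorname{conv}(\operatorname{supp}g)\subset nK$. The four dimensions in (3.1) are therefore $N(\ell P')$, with $P'$ equal in turn to
$$P\cup(-P),\qquad P\cup(-P),\qquad P-P,\qquad (P-P)\cup(-P-P).$$
With $h_\pm=h_{\pm P}$, the corresponding combination of support functions is
$$2\max(h_+,h_-)+(h_++h_-)-2\big(h_-+\max(h_+,h_-)\big)=h_+-h_- .$$
Changing the sign of $\ell$ exchanges $P$ and $-P$. By Lemma 2.2, condition (3.2) holds with $H=V(P)-V(-P)\ne0$.

Finally, if $\gamma$, $p\gamma$ and $\bar p\gamma$ all lie in $\Gamma$, then $\bar p\gamma\in\Gamma\cap u\Gamma$. Multiplication by $\bar p$ is injective, so Lemma 2.4 gives $D(u)\le C(\rho(Q,f)+n^{d-1})$. The same holds for $D(w)$, and $D(u\bar w)\le D(u)+D(w)$. Proposition 3.1 now gives the lower bound. Every estimate used depends only on the stated data. ∎

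**Remark 3.** A normal matrix $C_n=W\Lambda W^*$, with $W$ unitary and $\Lambda$ diagonal, satisfies $QC_n=C_n^TQ$ for $Q=\overline WW^*$. Under the hypotheses of Theorem 3.6, it follows that $\operatorname{rank}(T(f)-C_n)\ge cn^{d-1}\log n$ for large $n$. This applies to every preconditioner diagonalized by a unitary transform. On a box, a multilevel circulant achieves rank $O(n^{d-1})$.

## 4. Examples

We now specialize the results of Section 3 to planar domains. In the first two examples, $K$ is the triangle $\{x_1,x_2\ge0,\ x_1+x_2\le1\}$, for which
$$V(P)=h_P(-1,0)+h_P(0,-1)+h_P(1,1).$$

**Example 1.** On the triangle, the constant in Proposition 3.1 is within a factor $1.27$ of the truth:
$$(1-o(1))\,n\log_2n\le\min_Q\big(\rho(Q,z_1)+\rho(Q,z_2)+\rho(Q,z_1\bar z_2)\big)\le2n\log_3n+O(n).$$
The lower bound follows from $H(e_1,e_2)=1$ and Lemma 2.4.

For the upper bound, write a lattice triangle of size $m$ as $\{x\in\mathbb Z_{\ge0}^3:x_1+x_2+x_3=m\}$. Choose $r_k\in\{\lfloor2m/3\rfloor,\lceil2m/3\rceil\}$ with $r_1+r_2+r_3=2m$. The hexagon $\{x_k\le r_k\text{ for all }k\}$ is invariant under $x\mapsto r-x$. Summed over the three directions, it contributes at most $2m+3$ to (3.5).

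What remains consists of three disjoint, possibly empty, triangles of sizes $m-r_k-1<m/3$, and we repeat the construction on them. There are at most $\log_3n+2$ generations, the sizes in each generation sum to at most $n$, and $O(n)$ hexagons are used in all. This gives the upper bound.

**Example 2.** The symbol $f=4+z_1+z_2$ is the first test problem of [12]. Taking $\varphi=f$ gives $V(P)=1$ and $V(-P)=2$. On the triangle, this one matrix therefore has least defect of order $n\log n$.

Next consider the upwind convection–diffusion symbol
$$f=4+\kappa_1+\kappa_2-(1+\kappa_1)z_1-z_1^{-1}-(1+\kappa_2)z_2-z_2^{-1},\qquad\kappa_1,\kappa_2>0 .$$
Its support is symmetric, so we take $\varphi=(1+\kappa_1)f-\bar f$. Then $P=\{0,e_1,e_2,-e_2\}$ if $\kappa_1\ne\kappa_2$, and $P=\{0,e_1,e_2\}$ otherwise. In both cases $V(-P)-V(P)=1$, and the least defect again has order $n\log n$. By the uniformity in Theorem 3.6, the positive numbers $\kappa_1,\kappa_2$ may depend on $n$.

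Some hypothesis on $f$ is needed. For $f=z_1+z_2^{-1}$, the permutation that exchanges the two coordinates is an exact flip.

**Example 3.** A regular polygon centred at the origin has $\delta_n=0$ if its number of sides is even, and $\delta_n\asymp n\log n$ if that number is odd. A half-disc also has $\delta_n\asymp n\log n$. The L-shaped union of three unit squares is balanced but has no centre of symmetry, so it has $\delta_n\asymp n$.

## 5. Conclusions

We have found the order of the least rank defect of a unitary flip for every convex or polyhedral domain without a centre of symmetry. It is $n^{d-1}$ if the domain is balanced and $n^{d-1}\log n$ otherwise. The second order holds for every unbalanced Lipschitz domain. On such domains, no unitary matrix improves on flipping dyadic cubes one at a time by more than a constant factor.

Three questions remain. For balanced domains that are neither polyhedral nor centrally symmetric, we have only placed $\delta_n(K)$ between the two orders. Theorem 3.5 gives no rate of divergence. Finally, Remark 1 leaves open whether uniformly well-conditioned non-unitary matrices can achieve rank $O(n^{d-1})$ on a triangle.
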